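# On the Discrepancy Needed for Out-of-distribution Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for out-of-distribution (OOD) adversarial robustness compare the training and test environments through a discrepancy computed from one or two hypotheses at a time. We determine how many hypotheses such a discrepancy must involve. For classes of VC dimension $d$, the answer is exactly $2^d$. With $2^d-1$ hypotheses, there is a class for which no algorithm is guaranteed to beat a coin flip, even though the discrepancy is zero, one hypothesis is perfectly robust in all environments, and the attack is a norm ball in the plane. With $2^d$ hypotheses and $N$ examples, our algorithm attains the optimal training error plus the discrepancy plus $\widetilde{\mathcal O}(d2^d/\sqrt N)$, for every class and every attack. The same threshold governs the number of training environments: $\Theta(d/\varepsilon)$ are needed for error $\varepsilon$ below it, and one suffices at it.

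## 1 Introduction

A deployed classifier often meets data from a new environment, and in security-sensitive applications those data may also be perturbed by an attacker. **OOD adversarial robustness** asks for a small adversarial error on an environment from which no data are available. This requires an assumption linking the environments, and the standard one is a small **discrepancy**.

Without attacks, it is enough to compare the errors of one hypothesis at a time: empirical risk minimization then transfers for every VC class. Zou and Liu [22] extend this approach to attacks. They define an adversarial discrepancy with one hypothesis, and favor it over two-hypothesis discrepancies because it is easier to optimize. Their bound also contains an adversarial Rademacher complexity, which need not vanish for a VC class.

Within a single environment this obstacle can be removed, since improper algorithms robustly learn every VC class at the classical rate [19, 18, 11]. However, these algorithms output classifiers outside the class, about which the discrepancy says nothing. This leaves a basic question open. *If no hypothesis can tell two environments apart, can robustness be transferred between them at all? If not, what must the environments have in common?*

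We show that the first answer is no. For the second, it suffices to match the success rate of attacks that fool $2^d$ hypotheses with **one shared perturbation**, and no statistic of fewer hypotheses suffices. Table 1 summarizes the situation.

Table 1: Guarantees on an unseen environment for classes of VC dimension $d$. Here $\Delta_k$ is the discrepancy with $k$ hypotheses (Definition 3.1), and OPT is the best error in the class on the training environments.

| Setting | $k$ | Target error |
|---|---|---|
| No attack (classical) | $1$ | $\mathrm{OPT}+\Delta_1+\mathcal O(\sqrt{d/N})$ |
| Attack, vanishing adversarial Rademacher complexity [22] | $1$ | $\mathrm{OPT}+\Delta_1+o(1)$ |
| Attack, worst-case class (**Theorem 3.2**) | $\le 2^d-1$ | No guarantee below $1/2$, even if $\mathrm{OPT}=\Delta_k=0$ |
| Attack, every class (**Theorem 3.3**) | $\ge 2^d$ | $\mathrm{OPT}+\Delta_k+\widetilde{\mathcal O}(d2^d/\sqrt N)$ |

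We make three **contributions**:

1. We prove that OOD adversarial robustness is impossible under every discrepancy built from fewer than $2^d$ hypotheses. This covers the discrepancy of [22] already for $d=1$, and the adversarial $\mathcal H\Delta\mathcal H$ discrepancy of [7] for $d=2$.
2. We give a randomized algorithm that succeeds with exactly $2^d$ hypotheses, with coefficient one on both OPT and the discrepancy. A single classifier that must serve all targets at once pays a factor of two on the discrepancy, and this factor is optimal.
3. We show that when environments are drawn at random, exact invariance of order $2^d-1$ does not reduce the number of environments needed, whereas invariance of order $2^d$ reduces it to one.

We review earlier work in §2, state the theorems in §3, describe the algorithm in §4, and conclude in §5.

## 2 Related Work

### 2.1 Adversarial Robustness

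[6, 21] study uniform convergence of the adversarial loss. [19] show that proper robust learning can fail at VC dimension one, while improper learning succeeds for every VC class. [18, 11] obtain the optimal sample complexity. All of these works train and test in the same environment.

The closest work is [18]. In the realizable case its output is a majority vote of $\mathcal O(d^*+\ln(1/\delta))$ hypotheses, where the dual VC dimension satisfies $d^*<2^{d+1}$ [2]. One can deduce from this that some order $\mathcal O(2^d)$ suffices for transfer. Our upper bound locates the exact order.

[18] also proves a lower bound on the number of oracle calls made by a learner that does not know the class. We borrow two ingredients from it. The first is a class in which each point is mislabeled by at most $2^d-1$ hypotheses, which also appears in extremal set theory [13]. The second is the use of random sets to hide the target hypothesis. Our lower bound allows the learner to know the class and to use unlimited computation, so it also needs a target environment that is hard and yet exactly indistinguishable from the source.

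### 2.2 Out-of-distribution generalization

[3, 15] introduce discrepancies with two hypotheses, and [17] use one hypothesis together with the labels. [9] characterize the number of domains needed for generalization. [8] compete with the worst hypothesis that performs well on all sources, and obtain better guarantees when the class is closed under majority votes. These works have no test-time attack, and all VC classes are learnable in their models.

### 2.3 Adversarial robustness under domain shift

[1] examine the transfer of robustness empirically. [7] bound the target adversarial error by an adversarial $\mathcal H\Delta\mathcal H$ discrepancy, [20] by a divergence to the worst-case perturbed target, and [22] by a one-hypothesis discrepancy. These bounds require a small adversarial Rademacher complexity or a finite adversarial VC dimension. Theorem 3.2 shows that, for the discrepancies of [7, 22], no better algorithm can replace this requirement by finite VC dimension.

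## 3 Theoretical Analysis of the Discrepancy Threshold

This section states our results. All proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$, and $Pg$ for the expectation of $g$ under $P$. Total variation distance is denoted by $\mathrm{TV}$. We make the usual measurability assumptions.

**Setups.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a hypothesis class, and let $\mathcal B(x)\subseteq\mathcal X$ be the nonempty set of perturbations of $x$. An environment is a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. The adversarial error of a classifier $f$ is
$$\mathcal R_{\mathcal D}(f)=\mathbb P_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal B(x):f(z)\ne y\big].$$
A learner knows $\mathcal H$ and $\mathcal B$, and receives $n$ independent examples from each of $\mathcal D_1,\dots,\mathcal D_t$. It may be randomized and may output any classifier. We set $N=tn$, $\bar{\mathcal D}=\frac1t\sum_i\mathcal D_i$, and $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathcal R_{\bar{\mathcal D}}(h)$.

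**Definition 3.1.** For $\mathbf h=(h_1,\dots,h_k)\in\mathcal H^k$, let $\mathbf h(z)=(h_1(z),\dots,h_k(z))$. The **profile** of an example $(x,y)$ is
$$\big(y,\ \mathbf h(x),\ \{\mathbf h(z):z\in\mathcal B(x)\}\big).$$
Let $P_{\mathbf h}$ be its law under $P$. The **discrepancy of order $k$** is
$$\Delta_k(P,Q)=\sup_{\mathbf h\in\mathcal H^k}\mathrm{TV}(P_{\mathbf h},Q_{\mathbf h}).$$

The profile records every joint prediction that an attacker can force on the $k$ hypotheses. Hence, for the 0-1 loss, $\Delta_1$ dominates the discrepancy of [22], and $\Delta_2$ dominates those of [3, 15, 7] up to normalization.

Our upper bound needs only one bit of the profile, and only in one direction:
$$J_{\mathbf h}(x,y)=\mathbb 1\big[\exists z\in\mathcal B(x):h_i(z)\neq y\text{ for all }i\in[k]\big],\qquad \rho_k(P,Q)=\sup_{\mathbf h\in\mathcal H^k}\big(QJ_{\mathbf h}-PJ_{\mathbf h}\big).$$
Thus $PJ_{\mathbf h}$ is the success rate of an attack on the whole tuple, and $\rho_k\le\Delta_k$. For a single classifier $f$, $J_f$ is its adversarial loss.

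### 3.1 The Limited Environment Case

**Theorem 3.2.** *Fix $d\ge1$, $m\ge2$, a norm on $\mathbb R^m$, and $\epsilon>0$, and let $\mathcal B(x)=\{z:\|z-x\|\le\epsilon\}$. There is a class $\mathcal H$ of VC dimension $d$ with the following property. For all $t,n,r\ge1$, all $\beta\in(0,1)$, and every learner, there are finitely supported environments $\mathcal D,\mathcal T$ such that:*

1. *every hypothesis has zero clean error on both, and some hypothesis has zero adversarial error on both;*
2. *$\Delta_{2^d-1}(\mathcal D,\mathcal T)=0$, and the adversarial losses of any $r$ hypotheses have the same joint law under $\mathcal D$ and $\mathcal T$;*
3. *when $\mathcal D_1=\dots=\mathcal D_t=\mathcal D$, the output $\hat f$ satisfies $\mathbb E\,\mathcal R_{\mathcal T}(\hat f)\ge\frac12-\beta$.*

**Remark 1.** A random constant classifier has expected error $1/2$, so the bound cannot be improved. In this example clean accuracy transfers perfectly, and each environment alone is robustly learnable from $\mathcal O(d/\varepsilon)$ examples [18, 11]. Only the combination of shift and attack is impossible. Since $r$ is arbitrary, comparing many hypotheses does not help when each is attacked separately.

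With one more hypothesis, the classical guarantee returns. Algorithm 1 computes a score $\psi:\mathcal X\to[0,1]$. For $\theta\in[0,1]$, let $f_\theta(z)=+1$ if $\psi(z)>\theta$, and $f_\theta(z)=-1$ otherwise.

**Theorem 3.3.** *There is a universal constant $C$ such that the following holds for every $\mathcal H$ of VC dimension at most $d$, where $d\ge1$, every $\mathcal B$, all $\mathcal D_1,\dots,\mathcal D_t$, and all $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all targets $\mathcal T$,*
$$\mathop{\mathbb E}_{\theta\sim\mathrm{Unif}[0,1]}\mathcal R_{\mathcal T}(f_\theta)\le\mathrm{OPT}+\rho_{2^d}(\bar{\mathcal D},\mathcal T)+\varepsilon_N,\qquad \varepsilon_N=\frac{C\,d\,2^d\ln^2(eN/\delta)}{\sqrt N}.$$
*The majority vote $f_{1/2}$ satisfies the same bound multiplied by two.*

**Remark 2.** For any mixture $\mathcal T_P=\sum_j\lambda_j\mathcal D_j$, convexity and the triangle inequality give
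$$\rho_k(\bar{\mathcal D},\mathcal T)\le\frac1t\sum_{i,j}\lambda_j\Delta_k(\mathcal D_i,\mathcal D_j)+\Delta_k(\mathcal T_P,\mathcal T).$$
This yields a bound of the form of [22, Theorem 3.3] with no adversarial complexity term. The exponent of $N$ is optimal, because ordinary agnostic learning is a special case. We do not know whether the factor $2^d$ in $\varepsilon_N$ is necessary.

The threshold is a worst case over classes, and structured classes can need less. For example, order $m+1$ suffices for any fixed ReLU architecture on $\mathbb R^m$ under every attack (Remark 4).

The factor of two for a single classifier cannot be avoided.

**Proposition 3.4.** *In the setting of Theorem 3.2, for all $N$ and $\beta\in(0,1)$ there is a finite class of VC dimension at most $d$ with the following property. For every learner there is a training environment $\mathcal D$ with $\mathrm{OPT}=0$ such that, with probability at least $1-\beta$, the output $\hat f$ admits a target $\mathcal T$ with*
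$$\mathcal R_{\mathcal T}(\hat f)\ge\max\big\{\tfrac12,\ 2\Delta_{2^d}(\mathcal D,\mathcal T)-\beta\big\}.$$

### 3.2 The Average Case

As in [22], we now draw $\mathcal D_1,\dots,\mathcal D_t$ independently from a prior $p$ and measure $\mathcal L_p(f)=\mathbb E_{\mathcal D\sim p}\mathcal R_{\mathcal D}(f)$. We call $p$ **$k$-invariant** if it is supported on a family of environments whose pairwise discrepancies $\Delta_k$ are zero.

**Theorem 3.5.**

1. *For the class of Theorem 3.2, all $t,n$, and every learner, there is a $(2^d-1)$-invariant prior with $\min_{h\in\mathcal H}\mathcal L_p(h)=0$ and*
$$\mathbb E\,\mathcal L_p(\hat f)\ge\frac{d}{6(t+d)}.$$
2. *For every class of VC dimension at most $d$, every $\mathcal B$, and every $2^d$-invariant prior, with probability at least $1-\delta$,*
$$\mathbb E_\theta\,\mathcal L_p(f_\theta)\le\inf_{h\in\mathcal H}\mathcal L_p(h)+\varepsilon_N.$$

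**Remark 3.** The first bound does not depend on $n$, and it is tight. One example from each environment gives $t$ i.i.d. examples from the mean environment. In the realizable case, [18, 11] then achieve error $\mathcal O((d+\ln(1/\delta))/t)$ with no invariance at all. In contrast, the second bound tends to the optimum as $n\to\infty$ even when $t=1$.

## 4 Algorithm

Let $k=2^d$. The discrepancy transfers the attack success rate of a $k$-tuple, but a tuple is not a classifier, because its entries may disagree. We therefore look for a *random* tuple that is rarely fooled and rarely disagrees at any fixed point.

We say that $h$ **errs** at a labeled point $(z,y)$ if $h(z)\ne y$. A tuple **splits** at $(z,y)$ if some but not all of its entries err there.

Let $\xi_1,\dots,\xi_N$ be the pooled sample, with empirical distribution $\widehat{\mathcal D}$. Fix a deterministic rule $\mathsf{AERM}$ that maps a finite sequence of examples to a hypothesis with the fewest adversarial errors on it. Set $L=\lceil\log_2(d\sqrt N)\rceil$. For $0\le l\le L$, let $\mathcal H_l$ be the set of outputs of $\mathsf{AERM}$ on sequences of $2^l$ sample examples, with repetitions allowed.

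A **chain** is a sequence $c=(\mathbf h^0,\dots,\mathbf h^j)$ with $j\le L$ and $\mathbf h^l\in\mathcal H_l^k$. Its **end** is $\mathbf h^c=\mathbf h^j$. Its penalized empirical loss is
$$U(c)=\widehat{\mathcal D}J_{\mathbf h^j}+\sum_{l=0}^j\lambda_l\,\widehat{\mathcal D}\big|J_{\mathbf h^l}-J_{\mathbf h^{l-1}}\big|,\qquad\lambda_l=2^{l-L-1},\quad J_{\mathbf h^{-1}}=0.$$
For a distribution $\pi$ on chains, define
$$\mathrm{split}(\pi)=\max_{(z,y)}\ \mathbb P_{c\sim\pi}\big[\mathbf h^c\text{ splits at }(z,y)\big],\qquad F(\pi)=\mathbb E_{c\sim\pi}U(c)+\mathrm{split}(\pi).$$
The maximum ranges over all labeled points, including those far from the training data. There are finitely many chains, so minimizing $F$ is a finite linear program. We make no claim of computational efficiency.

**Algorithm 1** Low-split voting

> **Input:** the sample $\xi_1,\dots,\xi_N$ and the dimension $d$.
> 1. Compute $\mathcal H_0,\dots,\mathcal H_L$.
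> 2. Find a distribution $\pi$ on chains that minimizes $F(\pi)$.
> 3. Set $\psi(z)=\mathbb P_{c\sim\pi}[h_1^c(z)=+1]$, where $h^c_1$ is the first entry of $\mathbf h^c$.
>
> **Output:** $f_\theta$ with $\theta\sim\mathrm{Unif}[0,1]$, or the majority vote $f_{1/2}$.

## 5 Conclusion

For classes of VC dimension $d$, a discrepancy must involve exactly $2^d$ hypotheses to guarantee OOD adversarial robustness. Below this order no algorithm is guaranteed to beat chance, and at this order the classical transfer bound is recovered. Whether $\mathrm{poly}(d)/\varepsilon^2$ examples suffice at the threshold remains open.

## A Proofs

### A.1 Proofs of the Lower Bounds

Let $s=2^d-1$ and $I=\mathbb N^d$. A **site** is a tuple $(a,j,G,y)$, where $a\in[d]$, $j\in\mathbb N\cup\{\circ\}$, $G\subset I$ is finite, and $y\in\{\pm1\}$. Here $\circ$ is a special symbol. There are countably many sites.

For a class $\{h_{\mathbf i}:\mathbf i\in I\}$, the **error sets** of an example $(x,y)$ are the sets $\{\mathbf i:h_{\mathbf i}(z)\ne y\}$ with $z\in\mathcal B(x)$.

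**Lemma A.1.** *For $\mathcal B$ as in Theorem 3.2, there are a class $\mathcal H=\{h_{\mathbf i}:\mathbf i\in I\}$ of VC dimension $d$, points $w_{a,j}$ for $a\in[d]$ and $j\in\mathbb N$, and for each site an example $\xi(a,j,G,y)$ with label $y$, such that:*

*(a) Every hypothesis classifies each unperturbed example correctly.*

*(b) Every $A\subseteq I\setminus G$ with $|A|\le s$ is an error set of $\xi(a,j,G,y)$.*

*(c) If $j=\circ$, there are no other error sets. If $j\in\mathbb N$, every other error set lies in $\{\mathbf i:i_a>j\}$ when $y=+1$, and in $\{\mathbf i:i_a<j\}$ when $y=-1$.*

*(d) The point $w_{a,j}$ is a perturbation of every $\xi(a,j,G,+1)$, and of every $\xi(a,j',G',-1)$ with $j'\in\mathbb N$ and $j'>j$.*

*Proof of Lemma A.1.* Rescale the norm so that $\epsilon=1$. Let $v$ be a point of the unit ball with the largest Euclidean length. Choose $u$ orthogonal to $v$ with $\|u\|=1$. Choose a linear functional $\phi$ with $\phi(u)=1$ and $|\phi(z)|\le\|z\|$. Replacing $v$ by $-v$ if necessary, we have $0\le\phi(v)\le1$.

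**Step 1: base classifiers.** Let $\tau_q=(1-2^{-q})/4$ for real $q\ge0$. If $|\phi(z)-10a|<5$ for some $a\in[d]$, set $g_{\mathbf i}(z)=+1$ when $\phi(z)-10a\ge\tau_{i_a}$, and $g_{\mathbf i}(z)=-1$ otherwise. At all other points, set $g_{\mathbf i}(z)=+1$.

**Step 2: examples.** The example of a site has center $x=(10a+b)u$, where $b$ lies in the following interval:

| | $y=+1$ | $y=-1$ |
|---|---|---|
| $j\in\mathbb N$ | $(1+\tau_j,\ 1+\tau_{j+1/2})$ | $(-1+\tau_{j-1/2},\ -1+\tau_j)$ |
| $j=\circ$ | $(2,3)$ | $(-3,-2)$ |

These open intervals are disjoint. Within each one, assign the terms of a strictly increasing sequence to the countably many sets $G$. Each center then has positive distance from the set of all other centers.

On $\mathcal B(x)$ we have $\phi-10a\in[b-1,b+1]$. Hence $g_{\mathbf i}$ equals $y$ on all of $\mathcal B(x)$ in each of three cases: $j=\circ$; $y=+1$ and $i_a\le j$; $y=-1$ and $i_a\ge j$. The point $w_{a,j}=(10a+\tau_{j+1/2})u$ is within distance one of every center named in (d).

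**Step 3: traps.** For a site with center $x$, and any other center $x'$, orthogonality gives
$$\|x+y\lambda v-x'\|_2^2=\lambda^2\|v\|_2^2+\|x-x'\|_2^2.$$
For all $\lambda<1$ close enough to one, this exceeds $\|v\|_2^2$ for every $x'$. So $x+y\lambda v$ lies in $\mathcal B(x)$ and in the ball of no other site.

For each nonempty $A\subseteq I\setminus G$ with $|A|\le s$, choose a different point of this form and call it the **trap** for $A$. At the center and at its traps, $y(\phi-10a)\in(3/4,4)$, so every $g_{\mathbf i}$ predicts $y$.

Define $h_{\mathbf i}$ by flipping $g_{\mathbf i}$ at exactly those traps, over all sites, whose set $A$ contains $\mathbf i$. No trap lies on the line $\mathbb Ru$, so (a)–(d) follow.

**Step 4: VC dimension.** At any point of a shattered set of size $d+1$, each label is given by at least $2^d>s$ hypotheses. Such a set therefore contains no trap. At every other point, $h_{\mathbf i}(z)$ is a nonincreasing function of a single coordinate of $\mathbf i$. Two of any $d+1$ such points use the same coordinate, and these two are not shattered. On the other hand, the $d$ points $(10a+\tau_1)u$ are shattered. □

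The next lemma matches moments, a standard device in minimax lower bounds.

**Lemma A.2.** *For $r\ge1$ and $\beta\in(0,1)$, there are $\gamma>0$ and distributions $\sigma_0,\sigma_1$ on $[0,1]$ with equal moments up to order $r$, such that $\sigma_0([\gamma,1])=1$ and $\sigma_1(\{0\})=1-\beta$.*

*Proof of Lemma A.2.* Let $\ell_0,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $q_j=(j+1)/(r+1)$. Set
$$\sigma_0=(1-\beta)\delta_\gamma+\sum_{j=0}^r\frac{\beta}{r+1}\delta_{q_j},$$
$$\sigma_1=(1-\beta)\delta_0+\sum_{j=0}^r\Big[\frac{\beta}{r+1}+(1-\beta)\big(\ell_j(\gamma)-\ell_j(0)\big)\Big]\delta_{q_j}.$$
By interpolation, these measures agree on all polynomials of degree at most $r$, including constants. For sufficiently small $\gamma\in(0,q_0)$, all weights are positive. □

**The environments.** We may assume $r\ge s$. Fix an integer $W\ge1/(\beta\gamma^N)$ and an index $\mathbf i^*\in[W]^d$. For $e\in\{0,1\}$ and $i\in[W]$, let $\Lambda_e(i)$ be the law of the following random subset of $[W]$: draw $q\sim\sigma_e$, include $i$, and include each other element independently with probability $q$.

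Each environment draws a uniform label $y$ and independent sets $G_1,\dots,G_d$, and puts $G=G_1\times\dots\times G_d$.

- The environment $P$ uses $G_b\sim\Lambda_0(i_b^*)$ for all $b$, and outputs $\xi(1,\circ,G,y)$.
- For $a\in[d]$, the environment $Q_a$ uses $G_a\sim\Lambda_1(i_a^*)$, and $G_b\sim\Lambda_0(i_b^*)$ for $b\ne a$. It outputs $\xi(a,i_a^*,G,y)$ if $G_a=\{i_a^*\}$, and $\xi(1,\circ,G,y)$ otherwise.

**Lemma A.3.** *Any two of $P,Q_1,\dots,Q_d$ satisfy items 1 and 2 of Theorem 3.2, and $h_{\mathbf i^*}$ has zero adversarial error on all of them.*

*Proof of Lemma A.3.* In every example that can occur, either $j=\circ$ or all $\mathbf i\in G$ have $i_a=j$. By Lemma A.1(b),(c), every error set is disjoint from $G$, and the adversarial loss of $h_{\mathbf i}$ is $\mathbb 1[\mathbf i\notin G]$. Since $\mathbf i^*\in G$, this and Lemma A.1(a) give item 1.

Let $K\subset I$ index a tuple of hypotheses. If $|K|\le s$, the traces of the error sets on $K$ are exactly the subsets of $K\setminus G$. So the profile is determined by $(y,K\cap G)$. For any $K$, the adversarial losses are also determined by $K\cap G$.

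It remains to show that $K\cap G$ has the same law in all environments when $|K|\le r$. This set is determined by the independent sets $G_b\cap K_b$, where $K_b$ is the projection of $K$ to coordinate $b$. Given $q$, the probability of each value of $G_b\cap K_b$ is a polynomial in $q$ of degree at most $r$. Lemma A.2 finishes the proof. □

**Lemma A.4.** *Fix $a\in[d]$, and draw $\mathbf i^*$ uniformly from $[W]^d$. Suppose that a learner receives $N$ independent examples, each from $P$ or from some $Q_b$ with $b\ne a$, in a pattern that does not depend on $\mathbf i^*$. Then $\mathbb E\,\mathcal R_{Q_a}(\hat f)\ge(1-\beta)^2/2$.*

*Proof of Lemma A.4.* **Step 1: the coordinate $i_a^*$ cannot be guessed.** The data are a function of the labels and the random sets behind the examples. The sets $G_a^{(1)},\dots,G_a^{(N)}$ have law $\Lambda_0(i_a^*)$. The labels and the sets in other coordinates are independent of these sets and of $i_a^*$.

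The probability of a set $A$ under $\Lambda_0(i)$ is $\mathbb 1[i\in A]$ times a function of $|A|$. Hence the posterior of $i_a^*$ is uniform on $V=\bigcap_lG_a^{(l)}$.

Given the $N$ values of $q$, the variable $|V|-1$ is binomial with $W-1$ trials and success probability $\bar q\ge\gamma^N$. The conditional mean of $1/|V|$ is then at most $1/(W\bar q)$. So any guess of $i_a^*$ is correct with probability at most
$$\mathbb E\frac1{|V|}\le\frac1{W\gamma^N}\le\beta.\tag{A.1}$$

**Step 2: a good classifier would guess it.** For each label $y$, let $Z^y$ be the set of $j\in\mathbb N$ such that $\hat f$ has zero adversarial loss on $\xi(a,j,G,y)$ for some $G$. By Lemma A.1(d), we cannot have $j\in Z^{+1}$ and $j'\in Z^{-1}$ with $j<j'$. Thus $Z^{+1}\cap Z^{-1}$ has at most one element.

By (A.1), with probability at least $1-\beta$ there is a label $y$ with $i_a^*\notin Z^y$. In that case $\hat f$ fails on all examples $\xi(a,i_a^*,G,y)$, and these have $Q_a$-probability at least $(1-\beta)/2$. □

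*Proof of Theorem 3.2.* Take $\mathcal D=P$ and $\mathcal T=Q_1$. Lemma A.3 gives items 1 and 2. By Lemma A.4, some fixed $\mathbf i^*$ gives expected error at least $(1-\beta)^2/2\ge1/2-\beta$. □

*Proof of Theorem 3.5(1).* Take $\beta=0.01$. Let $p$ give probability $1/(t+d)$ to each $Q_a$, and the remaining probability to $P$. Lemma A.3 gives invariance and zero optimal error.

For each $a$, the environment $Q_a$ is absent from training with probability $(1-\frac1{t+d})^t\ge1/e$. Condition on which environments are drawn and apply Lemma A.4. On average over $\mathbf i^*$,
$$\mathbb E\,\mathcal L_p(\hat f)\ge\frac{d}{t+d}\cdot\frac{0.99^2}{2e}\ge\frac d{6(t+d)}.$$
Some fixed $\mathbf i^*$ attains this bound. □

*Proof of Proposition 3.4.* Let $k=2^d$, $\gamma=\beta/(2k)$, and $W\ge1/(\beta\gamma^N)$. Identify $j\in[W]$ with $(j,1,\dots,1)\in I$, and use the class $\{h_j:j\in[W]\}$.

Draw $i^*$ uniformly from $[W]$. The environment $\mathcal D$ outputs $\xi(1,\circ,G,y)$, where $y$ is uniform and $G$ contains $i^*$ and each other element of $[W]$ independently with probability $\gamma$. Let $\mathcal D_0$ be the same environment with $G=\{i^*\}$. Then $\mathcal R_{\mathcal D}(h_{i^*})=0$. The profile of a tuple depends only on $y$ and on which of its indices lie in $G$, so $\Delta_k(\mathcal D,\mathcal D_0)\le k\gamma=\beta/2$.

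Let $\iota$ be the least $j\in[W-1]$ with $\hat f(w_{1,j})=+1$, and let $\iota=W$ if there is none. The argument for (A.1) gives $\iota\ne i^*$ with probability at least $1-\beta$. The same therefore holds for some fixed $i^*$. We work on this event.

Let $\mathcal T$ be uniform on
$$\xi^+=\xi(1,\iota-1,\{i^*\},+1),\qquad\xi^-=\xi(1,\iota+1,\{i^*\},-1),$$
where a position outside $[W]$ is replaced by $\circ$. Let $b\in\{1,2\}$ count the examples whose position is not replaced. By Lemma A.1(d), $\hat f$ fails on each of them, so $\mathcal R_{\mathcal T}(\hat f)\ge b/2$.

Fix a tuple with index set $K$, where $|K|\le k$. Under $\mathcal D_0$, the traces of the error sets on $K$ are the subsets of $K\setminus\{i^*\}$ of size at most $k-1$. Both $\xi^+$ and $\xi^-$ have all of these traces. Any additional trace contains the set $K_0$, where $K_0=\{i^*\}$ if $i^*\in K$, and $K_0=K$ otherwise. In the second case, an additional trace also forces $|K|=k\ge2$. Hence $K_0\not\subseteq\{\iota\}$ whenever an additional trace exists.

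By Lemma A.1(c), an additional trace lies in $\{\iota,\dots,W\}$ for $\xi^+$, and in $\{1,\dots,\iota\}$ for $\xi^-$. If $b=2$, at most one of the two examples can therefore have an additional trace. If $b=1$, the relevant range is $\{\iota\}$, and neither example has one. Thus $\Delta_k(\mathcal D_0,\mathcal T)\le(b-1)/2$, and
$$2\Delta_k(\mathcal D,\mathcal T)-\beta\le b-1\le b/2\le\mathcal R_{\mathcal T}(\hat f).\qquad\square$$

### A.2 Proofs of the Upper Bounds

Let $k=2^d$ and $\eta=1/((d+2)k)$. Since $\mathrm{OPT}+\rho_k(\bar{\mathcal D},\mathcal T)\ge0$, Theorem 3.3 is trivial for $C\ge2$ unless $N\ge4d^2k^2$. We assume this, so $k\le N$ and $2^L\le N$.

The sets $\{(z,y):h(z)\ne y\}$, for $h\in\mathcal H$, have VC dimension at most $d$. We use two standard facts about any set family of VC dimension at most $d$ and any finitely supported distribution $\omega$.

- **Packing** [12]. For $0<\alpha\le1$, a subfamily whose pairwise symmetric differences have measure at least $\alpha$ has at most $e(d+1)(2e/\alpha)^d$ members.
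- **Nets** [4]. If $b\alpha\ge8$, then $b$ independent draws from $\omega$ miss some member of measure greater than $\alpha$ with probability at most $2(2b+1)^d2^{-b\alpha/2}$.

The first lemma determines the threshold. It adapts the sampling argument of [16] to a Venn diagram. Passing through the dual VC dimension would give $2^{d+1}$ in place of $2^d$.

**Lemma A.5.** *For every finitely supported distribution $\nu$ on $\mathcal H$, there is a $k$-tuple from its support such that $\mathbb P_{h\sim\nu}[h(z)\ne y]>\eta$ at every labeled point $(z,y)$ where all entries of the tuple err.*

*Proof of Lemma A.5.* Suppose not. Then for each tuple $\mathbf h$ from the support, we can fix a labeled point $\zeta(\mathbf h)$ at which all its entries err, but at which a draw from $\nu$ errs with probability at most $\eta$.

Draw $h_v\sim\nu$ independently for $v\in\{0,1\}^{d+1}$. For $j\in[d+1]$, let $\zeta_j=\zeta\big((h_v)_{v:v_j=1}\big)$. If $v_j=1$, then $h_v$ errs at $\zeta_j$. If $v_j=0$, then $h_v$ is independent of $\zeta_j$, so it errs there with probability at most $\eta$.

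There are $(d+1)k$ pairs $(v,j)$ with $v_j=0$, and $(d+1)k\eta<1$. So, with positive probability, $h_v$ errs at $\zeta_j$ exactly when $v_j=1$, for all $v$ and $j$. Then $\zeta_1,\dots,\zeta_{d+1}$ are shattered, a contradiction. □

Let $\hat h=\mathsf{AERM}(\xi_1,\dots,\xi_N)$ and $\widehat{\mathcal R}=\widehat{\mathcal D}J_{\hat h}$. Define
$$M=e(d+1)(4ekN)^d,\qquad\kappa=\frac{2\log_2\big(2MN(2N+1)^d\big)+1}{\eta}=\mathcal O(d^2k\ln N).$$

Following [18], the next proof fixes an attack against a distribution of $\mathsf{AERM}$ outputs and applies an ordinary VC bound. We first condition that distribution on a small cluster. The cluster has small probability, but the exponential tail of the net bound makes the cost logarithmic.

**Lemma A.6.** *For every finitely supported distribution $\omega$ on labeled points and every $0\le l\le L$, there is $\mathbf h\in\mathcal H_l^k$ with*
$$\omega(\mathbf h\text{ splits})\le1/N,\qquad\widehat{\mathcal D}\big(J_{\mathbf h}>J_{\hat h}\big)\le\kappa2^{-l}.$$

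*Proof of Lemma A.6.* Write $\xi_i=(x_i,y_i)$, and let $S=\{i:J_{\hat h}(\xi_i)=0\}$. If $S$ is empty, take $k$ copies of any member of $\mathcal H_l$.

Otherwise, let $b=2^l$, and let $\mu$ be the law of $\mathsf{AERM}$ applied to $b$ independent uniform draws from $(\xi_i)_{i\in S}$. Its output has zero adversarial loss on these draws, because $\hat h$ does.

**Step 1: choose a cluster.** Measure the distance between two hypotheses by the $\omega$-probability that exactly one of them errs. Take a maximal $\frac1{2kN}$-separated subset of the support of $\mu$, and assign each hypothesis in the support to a nearest member. By the packing bound, this gives at most $M$ cells, each of diameter at most $1/(kN)$.

Let $\nu$ be $\mu$ conditioned on a heaviest cell, so that $\nu\le M\mu$. Choose $\mathbf h$ by applying Lemma A.5 to $\nu$. Comparing each entry with $h_1$ shows that $\mathbf h$ splits with $\omega$-probability at most $1/N$.

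**Step 2: fix an attack.** Let $E=\{i\in S:J_{\mathbf h}(\xi_i)=1\}$. For $i\in E$, choose $z_i\in\mathcal B(x_i)$ such that all entries of $\mathbf h$ err at $(z_i,y_i)$. For the other $i\in S$, choose any $z_i\in\mathcal B(x_i)$. Let $\mathrm{err}(h)$ be the fraction of $i\in S$ with $h(z_i)\ne y_i$. Lemma A.5 gives
$$\mathbb E_{h\sim\nu}\,\mathrm{err}(h)\ge\eta|E|/|S|.$$

The points $z_i$ are now fixed. A fresh draw from $\mu$ is correct on $b$ independent uniform draws from $((z_i,y_i))_{i\in S}$. Put $\alpha=\frac2b\log_2\big(2Mb(2b+1)^d\big)$, so that $b\alpha\ge8$. The net bound gives
$$\nu(\mathrm{err}>\alpha)\le M\mu(\mathrm{err}>\alpha)\le1/b.$$
Hence $|E|/N\le|E|/|S|\le(\alpha+1/b)/\eta\le\kappa/b$. □

We next pass from one $\omega$ to all points at once, as in the construction of spanning trees with low crossing number [5].

**Lemma A.7.** $\min_\pi F(\pi)\le\widehat{\mathcal R}+(3L+4)\kappa2^{-L}+1/N$.

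*Proof of Lemma A.7.* Consider the game with payoff $U(c)+\mathbb 1[\mathbf h^c\text{ splits at }(z,y)]$. It has finitely many rows $c$ and finitely many distinct columns $(z,y)$. By the minimax theorem, it suffices to find, for each finitely supported $\omega$, one chain whose expected payoff is at most the stated bound.

Take $\mathbf h^0,\dots,\mathbf h^L$ from Lemma A.6, and write
$$J_l=J_{\mathbf h^l},\qquad\Gamma_l=\widehat{\mathcal R}-\widehat{\mathcal D}J_l,\qquad e_l=\widehat{\mathcal D}|J_l-J_{\hat h}|.$$
Then $\Gamma_l\ge-\kappa2^{-l}$ and
$$e_l=\Gamma_l+2\widehat{\mathcal D}(J_l>J_{\hat h})\le\Gamma_l+2\kappa2^{-l}.$$

Let $j$ be the first index with $\Gamma_j\ge0$, or $j=L$ if there is none, and let $c=(\mathbf h^0,\dots,\mathbf h^j)$. For $l<j$ we have $e_l\le2\kappa2^{-l}$. This also holds for $l=-1$, since $e_{-1}\le1$. Using $\widehat{\mathcal D}|J_l-J_{l-1}|\le e_l+e_{l-1}$, we obtain
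$$U(c)\le\widehat{\mathcal R}-(1-\lambda_j)\Gamma_j+\sum_{l=0}^j6\kappa\lambda_l2^{-l}.$$
The sum is at most $3(L+1)\kappa2^{-L}$. The term $-(1-\lambda_j)\Gamma_j$ is nonpositive unless $j=L$, in which case it is at most $\kappa2^{-L}$. Finally, $\mathbf h^c$ splits with $\omega$-probability at most $1/N$. □

The last lemma applies the sample compression argument [14] to each link of a chain.

**Lemma A.8.** *With probability at least $1-\delta/2$, every chain $c$ satisfies*
$$\bar{\mathcal D}J_{\mathbf h^c}\le U(c)+\mathcal O\Big(\frac{(L+1)k2^L\ln(N/\delta)}N\Big).$$

*Proof of Lemma A.8.* For $X\in\{-1,0,1\}$ and $0<\lambda\le1/2$, we have $e^{-\lambda X-\lambda^2|X|}\le1-\lambda X$. For independent variables $X_i$ of this kind, Markov's inequality therefore gives, with probability at least $1-e^{-u}$,
$$\sum_i\big(\mathbb EX_i-X_i-\lambda|X_i|\big)\le u/\lambda.\tag{A.2}$$

Fix $l$. The function $g=J_{\mathbf h^l}-J_{\mathbf h^{l-1}}$ is specified by a list of sample indices of a fixed length $q_l\le2k2^l$. Fix such a list and condition on the listed examples. Then $g$ is fixed, and the remaining examples are independent. Apply (A.2) to their values $g(\xi_i)$, with $\lambda=\lambda_l$ and
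$$u=u_l=q_l\ln N+\ln\big(2(L+1)/\delta\big).$$
Restoring the listed indices adds at most $2q_l$ to the sum. Now take a union bound over the $N^{q_l}$ lists and the $L+1$ levels. With probability at least $1-\delta/2$, every link satisfies
$$\bar{\mathcal D}g-\widehat{\mathcal D}g-\lambda_l\widehat{\mathcal D}|g|\le\frac{u_l/\lambda_l+2q_l}N=\mathcal O\Big(\frac{k2^L\ln(N/\delta)}N\Big).$$
Summing over the links of $c$ proves the claim. □

*Proof of Theorem 3.3.* We use the known identity between a randomized binary classifier and its level sets [10]. Thresholding a vote is also the last step of the agnostic learner in [11].

Fix $(x,y)$, and note that $\psi$ takes finitely many values. If $y=-1$, then $f_\theta$ fails exactly when $\theta<\max_{\mathcal B(x)}\psi$. If $y=+1$, it fails exactly when $\theta\ge\min_{\mathcal B(x)}\psi$. In both cases,
$$\mathbb E_\theta J_{f_\theta}(x,y)=\max_{z\in\mathcal B(x)}\mathbb P_{c\sim\pi}[h_1^c(z)\ne y]\le\mathbb E_{c\sim\pi}J_{\mathbf h^c}(x,y)+\mathrm{split}(\pi).\tag{A.3}$$
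The inequality holds because, when $h_1^c$ errs at $(z,y)$, either all entries err or the tuple splits. Integrating over any target $\mathcal T$ gives
$$\mathbb E_\theta\mathcal R_{\mathcal T}(f_\theta)\le\mathbb E_{c\sim\pi}\bar{\mathcal D}J_{\mathbf h^c}+\mathrm{split}(\pi)+\rho_k(\bar{\mathcal D},\mathcal T).$$

Apply Lemma A.8 and then Lemma A.7, using $d\sqrt N\le2^L\le2d\sqrt N$ and $\kappa=\mathcal O(d^2k\ln N)$. The first two terms on the right sum to at most
$$\widehat{\mathcal R}+\mathcal O\big(dk\ln^2(N/\delta)/\sqrt N\big).$$
Next, apply Hoeffding's inequality to one fixed hypothesis whose error is within $1/N$ of OPT. With probability at least $1-\delta/2$,
$$\widehat{\mathcal R}\le\mathrm{OPT}+1/N+\sqrt{\ln(2/\delta)/(2N)}.$$
Neither event depends on $\mathcal T$, which proves the first assertion.

If $f_{1/2}$ fails on $(x,y)$, the middle expression in (A.3) is at least $1/2$. This proves the second assertion. □

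*Proof of Theorem 3.5(2).* Condition on $\mathcal D_1,\dots,\mathcal D_t$. Invariance gives $\mathcal R_{\bar{\mathcal D}}(h)=\mathcal L_p(h)$ for all $h\in\mathcal H$, and $\rho_k(\bar{\mathcal D},\mathcal T)=0$ for $p$-almost every $\mathcal T$. Integrating Theorem 3.3 over $\mathcal T\sim p$ gives the result. □

**Remark 4.** The value $k=2^d$ is needed only for Lemma A.5. Suppose instead that, for some $q\ge k$, any $q$ hypotheses produce fewer than $\frac12\binom qk$ error patterns on labeled points. Then the lemma holds with $\eta=1/(2q)$, by the argument of [16]. Indeed, if it failed, draw $q$ hypotheses from $\nu$. Each $k$-subset would be the exact error pattern at its point $\zeta$ with probability at least $1/2$, giving at least $\frac12\binom qk$ patterns in expectation.

For a fixed ReLU architecture on $\mathbb R^m$, the predictions of $q$ networks are constant on the faces of an arrangement of $\mathcal O(q)$ hyperplanes, so there are $\mathcal O(q^m)$ patterns. Theorem 3.3 therefore holds with $k=m+1$ and a constant depending on the architecture.
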